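# A Short Proof of the Optimal Level of Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moscarini and Smith study an impatient decision maker who learns about a binary state from a Brownian signal, buying its precision at an increasing, differentiable and strongly convex cost. They show that the optimal level of experimentation rises with the value of the problem. This paper gives a short proof. The value function is found by minimizing a convex energy over the functions that lie above the static payoff. Itô's formula then gives an exact expression for the loss from any policy, and this identifies the optimal policies.

The proof covers any finite set of actions, including the null action. The optimal policy is unique apart from a knife-edge case, where an example shows that uniqueness can fail.

## 1. INTRODUCTION

This paper returns to the main theorem of Moscarini and Smith (1998, 2001), henceforth MS. Their decision maker ($\mathcal{DM}$) discounts at rate $r$, pays a flow cost $c(n)$ to experiment at level $n$, and eventually takes an irreversible action. Let $g(n)=nc'(n)-c(n)$ be the producer surplus from information. The theorem says that the value $v$ is the unique solution of a free boundary problem, and that the optimal level at belief $p$ is given by

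$$g(n(p))=rv(p).$$

Experimentation is therefore most intense where the value is highest. Once $v$ is known to be a smooth solution of the Bellman equation, this formula takes one line. The work lies in existence, smooth pasting, verification and uniqueness.

I have three aims. The first is to construct $v$ without searching for its thresholds. I minimize an energy, and its first order condition yields both the differential equation and smooth pasting. The thresholds are read off afterwards, so the null action needs no separate construction.

The second is to verify the solution without general control theory. One identity writes the loss from any history-dependent policy as a sum of two nonnegative terms. It shows that $v$ is the value, that the free boundary problem has no other solution, and which policies are optimal.

The third is to settle the boundary cases. Experimentation has finite expected duration under a condition implied by each of those in MS. Their uniqueness claim needs one correction: with a positive fixed cost, the null action may be optimal at exactly one belief, and the $\mathcal{DM}$ may then stop or continue there.

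With that correction, Propositions 1–3 below contain Propositions 1–3 of MS, along with their Lemma 2 and their drift result, Proposition 5. All numbering and comparisons refer to the 1998 working paper. No result of MS is assumed.

## 2. THREE STRANDS OF EARLIER WORK

### 2.1 The Original Proof

The model, the theorem, the functions $g$, $f$ and $\xi$ below, and the reduced equation (6) are due to MS. So is the use of convex duality to study $\xi$.

MS solve (6) by shooting from one threshold, which requires continuation and comparison results for a family of initial value problems. They then reduce to Markov controls, classify the boundaries of the optimally controlled diffusion, and combine separate theorems on optimal control and optimal stopping. None of these steps is needed here.

### 2.2 Control and Stopping of Diffusions

Strulovici and Szydlowski (2015) prove smoothness of value functions for one-dimensional diffusions. Their control result assumes a compact control set and non-vanishing volatility, and both fail in this model. Xu, Zariphopoulou and Zhang (2024) use viscosity solutions to study costly learning, starting from a stopping problem with a given signal intensity.

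Campbell, Gaitsgori and Groenewald (2025) solve an undiscounted testing problem with controlled intensity. Their optimal control, when it exists, is a constant that minimizes cost per unit of information. The same ratio appears below, but discounting makes it depend on the unknown value.

### 2.3 Obstacle Problems

The tools are classical. Variational methods for optimal stopping are developed in Bensoussan and Lions (1982). Kinderlehrer and Stampacchia (1980) treat energy minimization above an obstacle, and the two-sided bound on $v''$ below is of Lewy–Stampacchia type. The estimate that makes the thresholds interior is the usual "dead core" argument (see Vázquez (1984)). Appendix B uses the standard martingale verification method, the test function behind Feller's explosion criterion, and the smoothing idea of Yamada and Watanabe (1971). My contribution is to assemble these into a short proof of the MS theorem.

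## 3. THE CONTINUOUS TIME MODEL

**A. The Final Decision.** The state is $\theta\in\{L,H\}$, and $p$ is the probability of $H$. Stopping at belief $p$ pays $\pi(p)$. The function $\pi$ is nonnegative, convex and piecewise affine on $[0,1]$. Its distinct pieces, from left to right, extend to affine functions $\pi_1,\dots,\pi_m$, with $m\ge2$. In MS, $\pi=\max(\pi_A,\pi_B,0)$, where $0$ is the payoff of the null action. Their R&D model has $\pi_A=0$.

**B. Signals and Beliefs.** At level $n_t>0$, the $\mathcal{DM}$ observes

$$dx_t=\mu^\theta\,dt+\sigma n_t^{-1/2}\,dW_t,\qquad \mu^H=-\mu^L=\mu>0, \tag{1}$$

where $W$ is a Brownian motion independent of $\theta$. Put $\zeta=2\mu/\sigma$ and $\Sigma(p)=\zeta^2p^2(1-p)^2/2$. As in MS, the starting point is the standard filter (Liptser and Shiryayev (1977), Theorem 9.1). The posterior solves

$$dp_t=\sqrt{2n_t\Sigma(p_t)}\,d\bar W_t,\qquad d\bar W_t=\frac{\sqrt{n_t}}{\sigma}\,[dx_t-\mu(2p_t-1)\,dt], \tag{2}$$

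and $\bar W$ is a Brownian motion given the observed history.

**C. Costs.** The assumption of MS is in force throughout.

(★) *The cost $c:[0,\infty)\to[0,\infty)$ is increasing, strictly convex, and differentiable on $(0,\infty)$. For some $\lambda>0$, $c'(n_2)-c'(n_1)\ge\lambda(n_2-n_1)$ whenever $n_2>n_1>0$.*

Write $c'(0)$ for $c'(0+)$. Then $c$ and $c'$ are continuous on $[0,\infty)$.

**D. The Objective.** A *policy* is a stopping time $T\le\infty$ and a progressively measurable level $n_t>0$ for $t<T$, both based on the observed history, for which (1)–(2) have a solution. Freeze beliefs at $T$. Then $(p_t)$ is a continuous martingale in $[0,1]$, with $d\langle p\rangle_t=2n_t\Sigma(p_t)\,dt$ before $T$. The policy earns

$$U=E\Big[e^{-rT}\pi(p_T)-\int_0^Te^{-rt}c(n_t)\,dt\Big], \tag{3}$$

where $r>0$ and $e^{-r\infty}=0$. Let $V(p_0)$ be the supremum of $U$ from the prior $p_0$. Requiring $T<\infty$ would not change $V$, since one can truncate $T$.

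## 4. THE VALUE AND THE OPTIMAL LEVEL

### 4.1 The Free Boundary Problem

**Definition** *A* solution *is a function $v\in C^1[0,1]$ with $v\ge\pi$, such that $\mathcal E=\{v>\pi\}$ is a finite union of open intervals with endpoints in $(0,1)$, and on $\mathcal E$ the function $v$ is $C^2$ and satisfies*

$$rv(p)=\sup_{n\ge0}\,\{n\Sigma(p)v''(p)-c(n)\}. \tag{4}$$

Let $f=g^{-1}$ and $\xi=c'\circ f$. Claim 1 in §A.1 shows that both are well defined on $[0,\infty)$. The tangent to $c$ at $f(w)$ is the line $n\mapsto n\xi(w)-w$. So by strict convexity, for $w>0$ and $n\ge0$,

$$w+c(n)\ge n\,\xi(w),\qquad\text{with equality iff } n=f(w). \tag{5}$$

Thus $\xi(w)=\min_{n>0}[w+c(n)]/n$ is the least average cost of information when delay costs $w$ per unit of time.

By (5), $\sup_n\{ny-c(n)\}$ equals $w$ if $y=\xi(w)$, and exceeds $w$ if $y>\xi(w)$. If $y<\xi(w)$, then $y\le\xi(w')$ for some $w'\in(0,w)$, so the supremum is below $w$. Since $v>0$ on $\mathcal E$, equation (4) is therefore equivalent to

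$$\Sigma(p)v''(p)=\xi(rv(p)). \tag{6}$$

**Remark.** This is the system (5)–(7) of MS. Value matching and smooth pasting say that $v$, extended by $\pi$, is $C^1$. MS work with $v>0$ on the experimentation domain in place of $v>\pi$, which comes to the same thing. By (6), such a $v$ is convex, and strictly convex on that domain, so there it lies strictly above its tangents $\pi_A$ and $\pi_B$.

### 4.2 The Value Function

Call $\pi$ *increasing* if $\pi'(0)\ge0$, *decreasing* if $\pi'(1)\le0$, and *U-shaped* otherwise. A function on $\mathcal E$ is *strictly U-shaped* if it first strictly falls and then strictly rises.

**Proposition 1 (The Value)** *Assume* (★).

*(a) There is exactly one solution $v$. It is convex, with $v''>0$ on $\mathcal E$. The stopping set $[0,1]\setminus\mathcal E$ is a disjoint union of closed intervals, at most one for each piece of $\pi$. These include $[0,\underline p]$ and $[\bar p,1]$, where $0<\underline p<\bar p<1$.*

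*(b) $v=V$.*

*(c) If $\pi$ is increasing, decreasing or U-shaped, then $v$ is strictly so on $\mathcal E$.*

*Proof:* Theorem 1 in §A.2 constructs a solution with the properties in (a). Theorem 2 in §B.2 shows that every solution equals $V$, which gives (b) and uniqueness. For (c), $v'$ is nondecreasing, is strictly increasing on $\mathcal E$, and runs from $\pi'(0)$ at $\underline p=\inf\mathcal E$ to $\pi'(1)$ at $\bar p=\sup\mathcal E$. In the three cases it is therefore positive on $\mathcal E$, negative on $\mathcal E$, or first negative and then positive. ∎

In the setting of MS, $\mathcal E$ is thus $(\underline p,\bar p)$, possibly less one closed interval $[\underline p_0,\bar p_0]$.

### 4.3 The Optimal Policy

Put $n(p)=f(rv(p))$. The *candidate policy* uses the level $n(p_t)$ until the first time $\tau$ at which $p_t\notin\mathcal E$, and then stops.

A *tie* is an isolated point $z$ of the stopping set with $c(0)+\pi(z)>0$. There is no tie when $\pi$ has two pieces. This covers both the R&D model and the MS model with $\pi>0$. When the null action lies between $A$ and $B$, a tie requires $c(0)>0$ and $\underline p_0=\bar p_0$.

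**Proposition 2 (The Policy)** *Assume* (★).

*(a) The candidate policy yields a unique strong solution of (1)–(2), and it is optimal. Under any optimal policy, almost surely, $n_t=n(p_t)$ for almost all $t<T$. If there is no tie, then also $T=\tau$, so the optimal policy is unique.*

*(b) $E[\tau]<\infty$ if $\pi>0$ on $[0,1]$, or $c(0)>0$, or $c'(0)>0$.*

*(c) On $(0,\infty)$, the marginal cost $\xi$ is increasing, strictly concave and $C^1$.*

*(d) The level $n(\cdot)$ is continuous on $\mathcal E$. It is differentiable if $c''$ exists, and $C^1$ if $c$ is $C^2$.*

*Proof:* Part (a) is Claim 2, Theorem 2 and Claim 3 in Appendix B. Part (b) is Claim 4, and (c) is in Claim 1. For (d), invert $c'$ in the identity $c'(n(p))=\xi(rv(p))$. The right side is $C^1$ on $\mathcal E$, and $c''\ge\lambda$ wherever it exists. ∎

**Remark.** When $c(0)=0$ and $\pi$ vanishes somewhere, MS assume that $w^{1-\eta}\xi'(w)/\xi(w)$ has a finite limit as $w\downarrow0$, for some $\eta>0$. Then $(\log\xi)'$ is integrable at $0$, so $c'(0)=\xi(0)>0$. Part (b) thus covers all their cases.

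### 4.4 The Shape and Drift of Experimentation

**Proposition 3 (The Optimal Level)** *Assume* (★).

*(a) On $\mathcal E$, the optimal level $n=f(rv)$ is strictly increasing in the value. It exceeds $f(0)$, and $f(0)=0$ iff $c(0)=0$.*

*(b) If $\pi$ is increasing, decreasing or U-shaped, then $n(\cdot)$ is strictly so on $\mathcal E$.*

*(c) If $g$ is concave on an interval containing $n(\mathcal E)$, then $n(\cdot)$ is strictly convex on each component of $\mathcal E$, and $(n(p_t))$ is a submartingale under the candidate policy.*

*Proof:* Part (a) follows from Claim 1(a), and then (b) follows from Proposition 1(c). In (c), $f$ is convex and strictly increasing on the relevant range, while $v$ is strictly convex on each component. So $f(rv)$ is strictly convex there, and Jensen's inequality applies to the martingale $(p_t)$. ∎

## 5. CONCLUSION

**Summary.** The MS theorem rests on the tangent inequality (5), the energy (7), and the loss identity (10). The first turns the Bellman equation into an ordinary differential equation. The second solves it, free boundaries included. The third shows that the solution is the value and identifies the optimal policies.

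**Scope.** The number of actions plays no role. The restriction to two states does, since the argument uses one-dimensional beliefs. The comparative statics in Section 5 of MS are separate results and are not treated here.

# APPENDICES

Besides elementary analysis and martingale theory, the proofs use three textbook facts.

* **(F1)** A bounded sequence in the Sobolev space $H^1(0,1)$ has a subsequence that converges weakly and uniformly, and $\int (u')^2$ is weakly lower semicontinuous (Brezis (2011), Chapters 3 and 8).
* **(F2)** If $\phi'$ is Lipschitz, then Itô's formula holds for $\phi$ of a continuous martingale, with any bounded Borel version of $\phi''$. This follows from the Itô–Tanaka and occupation formulas (Revuz and Yor (1999), §VI.1).
* **(F3)** A stochastic differential equation driven by continuous semimartingales, with coefficients locally Lipschitz on an open interval, has a unique strong solution until it leaves that interval (Revuz and Yor (1999), §IX.2, by localization).

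## A. SOLVING THE FREE BOUNDARY PROBLEM

### A.1 The Cost of Information

**Claim 1** *Assume* (★).

*(a) $f=g^{-1}$ is continuous and strictly increasing on $[0,\infty)$, with $f(0)=0$ iff $c(0)=0$. Hence $\xi$ is continuous and increasing on $[0,\infty)$.*

*(b) On $(0,\infty)$, $\xi$ is strictly concave with $\xi'=1/f$, and $f$ is locally Lipschitz.*

*(c) $\xi(w)\ge\sqrt{2\lambda w}$.*

*Proof:* (a) We have

$$g(n)=\int_0^n[c'(n)-c'(s)]\,ds-c(0)\ \ge\ \lambda n^2/2-c(0).$$

So $g$ rises continuously and strictly from $-c(0)$ to $\infty$. This justifies the definition of $f$, and with it (5).

(b) By (5), $\xi$ is a minimum of affine functions of $w$, and the one active at $w$ has slope $1/f(w)$. So $\xi$ is concave, with a continuous and strictly decreasing supergradient $1/f$, which must be its derivative. Also $\lambda|f(w)-f(w')|\le|\xi(w)-\xi(w')|$ by (★).

(c) By (★), $c(n)\ge\lambda n^2/2$. Taking $w>0$ and $n=f(w)$ in (5) gives $\xi(w)\ge w/n+\lambda n/2\ge\sqrt{2\lambda w}$. ∎

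### A.2 Existence by Minimization

**Theorem 1 (Existence)** *Given* (★), *there is a solution with the convexity and the stopping set described in Proposition 1(a).*

*Proof:* Among all $u\in H^1(0,1)$ with $u\ge\pi$, $u(0)=\pi(0)$ and $u(1)=\pi(1)$, minimize

$$J(u)=\int_0^1\Big[\tfrac12u'(p)^2+\frac1{\Sigma(p)}\int_{\pi(p)}^{u(p)}\xi(ry)\,dy\Big]dp. \tag{7}$$

Both terms are nonnegative and $J(\pi)<\infty$, so a minimizing sequence is bounded in $H^1$. By (F1) and Fatou's lemma, a minimizer $v$ exists. It is continuous, so $\mathcal E=\{v>\pi\}$ is an open subset of $(0,1)$.

*Step 1: The equation.* Let $\varphi$ be smooth with compact support in $(0,1)$. If $\varphi\ge0$, or if $\varphi$ is supported in $\mathcal E$, then $v+\varepsilon\varphi$ is feasible for small $\varepsilon>0$. Hence $\int[v'\varphi'+\xi(rv)\varphi/\Sigma]\ge0$. In the sense of distributions, this says

$$v''\le\xi(rv)/\Sigma\ \text{ on }(0,1),\qquad\text{with equality on }\mathcal E. \tag{8}$$

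The right side is continuous, and is positive on $\mathcal E$. So on $\mathcal E$, the function $v$ is $C^2$, solves (6), and has $v''>0$.

*Step 2: Convexity and smooth pasting.* Suppose $v$ rises above one of its chords $\ell$, and let $z$ maximize $v-\ell$ between the ends of the chord. As $\pi\le v$ and $\pi$ is convex, $\pi(z)\le\ell(z)<v(z)$. Thus $z\in\mathcal E$ and $v''(z)>0$, which is impossible at a maximum.

So $v$ is convex, and (8) gives $0\le v''\le\xi(rv)/\Sigma$. Therefore $v$ is $C^1$ on $(0,1)$.

*Step 3: The thresholds.* The stopping set is the union of the sets $S_i=\{v\le\pi_i\}$. By convexity, each is a closed interval or empty. They are disjoint: $v$ has only one supporting line at each interior point, and only one piece of $\pi$ is active at $0$ or at $1$. Clearly $0\in S_1$ and $1\in S_m$. It remains to show that neither $S_1$ nor $S_m$ is a single point.

Suppose $S_1=\{0\}$. On some interval $(0,\varepsilon)$ where $\pi=\pi_1$, the function $u=v-\pi_1$ is then positive, convex and increasing, with $u(0)=0$ and $u\le v$. By (6) and Claim 1(c), $p^2u''\ge k\sqrt u$ there, for a constant $k>0$. Hence

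$$\Big[(pu')^2-\tfrac43ku^{3/2}\Big]'=2p(u')^2+2u'\big(p^2u''-k\sqrt u\big)\ge0 .$$

The bracket tends to $0$ as $p\downarrow0$, so it is nonnegative. This says that $(u^{1/4})'\ge\sqrt{k/12}\,/\,p$. Since $u$ is bounded and $1/p$ is not integrable at $0$, we have a contradiction.

The argument at $1$ is symmetric. Thus $v$ is affine near both endpoints, and it is a solution. ∎

## B. SOLVING THE CONTROL PROBLEM

In this appendix $v$ is *any* solution, with its own $\mathcal E$ and $n(p)=f(rv(p))$. Apart from finitely many points,

$$v''=\mathbf 1_{\mathcal E}\,\xi(rv)/\Sigma. \tag{9}$$

This is bounded because $\bar{\mathcal E}\subset(0,1)$. So $v'$ is Lipschitz.

### B.1 The Candidate Policy

**Claim 2** *The candidate policy is well defined, and yields a unique strong solution of (1)–(2).*

*Proof:* If $p_0\notin\mathcal E$, it stops at once. Otherwise let $(a,b)$ be the component of $\mathcal E$ containing $p_0$. Substituting (1) into (2) gives

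$$dp=\zeta^2n(p)\,p(1-p)(\mathbf 1_{\theta=H}-p)\,dt+\zeta\sqrt{n(p)}\,p(1-p)\,dW.$$

By Claim 1, $n(\cdot)$ is positive, bounded and locally Lipschitz on $(a,b)$. So (F3) gives a unique strong solution until the exit time $\tau$. As the coefficients are bounded, it has a limit $p_\tau\in\{a,b\}$ when $\tau<\infty$. Equation (1) then defines the signal before $\tau$.

Now read (2) as an equation driven by $x$. By (F3) again, $p_t$, $n(p_t)$ and $\tau$ depend only on the observed history. Given the signal and these levels, (2) has only one solution, so $p_t$ is the posterior. ∎

### B.2 The Loss from a Policy

Define

$$D(p,n)=rv(p)+c(n)-n\,\xi(rv(p))\,\mathbf 1_{\mathcal E}(p).$$

For $n>0$ we have $c(n)>0$. Together with (5), this shows that $D(p,n)\ge0$, with equality iff $p\in\mathcal E$ and $n=n(p)$.

**Theorem 2 (Verification)** *Given* (★), *every policy satisfies*

$$v(p_0)-U=E\Big[e^{-rT}(v-\pi)(p_T)+\int_0^Te^{-rt}D(p_t,n_t)\,dt\Big]. \tag{10}$$

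*Consequently $v=V$ and the candidate policy is optimal. A policy is optimal iff, almost surely,*

*(i) $p_T\notin\mathcal E$ when $T<\infty$, and*

*(ii) $p_t\in\mathcal E$ and $n_t=n(p_t)$ for almost all $t<T$.*

*Proof:* Apply (F2) to $e^{-rt}v(p_t)$ up to time $t\wedge T$. Since $v'$ and $v''$ are bounded and $E\langle p\rangle_\infty\le1$, the stochastic integral has mean zero and $\int_0^T n_t\Sigma(p_t)v''(p_t)\,dt$ is integrable. Taking expectations and letting $t\to\infty$ gives

$$v(p_0)=E\Big[e^{-rT}v(p_T)+\int_0^Te^{-rt}\big[rv(p_t)-n_t\Sigma(p_t)v''(p_t)\big]dt\Big].$$

Subtract (3) and use (9) to get (10). Both sides of (10) are $+\infty$ if the expected cost is infinite.

The two terms in (10) are nonnegative, and they vanish exactly under (i) and (ii). The candidate policy satisfies both conditions. ∎

### B.3 Uniqueness of the Policy

**Claim 3** *If there is no tie, every optimal policy coincides with the candidate, up to null sets.*

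*Proof:* Take an optimal policy, and let $\tau$ be the first time its belief lies outside $\mathcal E$. By (i), $\tau\le T$. By (ii) and Claim 2, the policy agrees with the candidate until $\tau$. It suffices to show that beliefs are constant after $\tau$, because (ii) then forces $T=\tau$.

If $p_0\notin\bar{\mathcal E}$, then $T=0$ by (ii). Otherwise, (ii) and continuity confine beliefs to the component of $\bar{\mathcal E}$ containing $p_0$. A martingale confined to a closed interval is absorbed at its endpoints. This finishes the proof if the stopping set has no isolated point.

Now let $z$ be an isolated point. It is not a tie, so $c(0)=v(z)=0$, and $v'(z)=0$ since $v\ge0$. Then $g(n)\ge\lambda n^2/2$ and $v(p)=O((p-z)^2)$, so $n(p)=O(|p-z|)$. By (ii), $d\langle p\rangle_t\le C|p_t-z|\,dt$ for some constant $C$.

Apply Itô's formula to $\phi_\varepsilon(p)=\sqrt{(p-z)^2+\varepsilon^2}$. The product $|p-z|\,\phi_\varepsilon''(p)$ is at most $1$ and tends to $0$ pointwise as $\varepsilon\downarrow0$. Hence $E|p_t-z|=|p_0-z|$ for all $t$. The nonnegative submartingale $|p_t-z|$ is thus a martingale, and it is absorbed at $0$. ∎

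**Remark.** The exception for ties cannot be dropped. Let $c(0)>0$, and let $u$ solve (6) near $1/2$ with $u(1/2)=u'(1/2)=0$. Since $\xi(0)>0$, $u$ is strictly convex. Take $\pi_A$ and $\pi_B$ to be its tangents at $1/2-\delta$ and $1/2+\delta$, for small $\delta>0$.

Extended by these tangents, $u$ is the solution for $\pi=\max(\pi_A,\pi_B,0)$, and $1/2$ is a tie. The candidate stops there. But $f(ru)$ is positive and Lipschitz across $1/2$, because $\xi'\le1/f(0)$. So the $\mathcal{DM}$ can also use this level until beliefs reach $1/2\pm\delta$. By the occupation formula, beliefs then spend zero time at $1/2$. Conditions (i) and (ii) hold, so this second policy is also optimal.

### B.4 The Duration of Experimentation

**Claim 4** *If $\pi>0$ on $[0,1]$, or $c(0)>0$, or $c'(0)>0$, then $E[\tau]<\infty$.*

*Proof:* Let $p_0$ lie in the component $(a,b)$ of $\mathcal E$, and put

$$h(p)=\int_{p_0}^p\frac{p-s}{n(s)\Sigma(s)}\,ds\ \ge\ 0,$$

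so that $n\Sigma h''=1$. Let $\tau_j\uparrow\tau$ be the exit times from compact intervals increasing to $(a,b)$. By Itô's formula, $E[t\wedge\tau_j]=E[h(p_{t\wedge\tau_j})]$. So it suffices to show that $h$ is bounded.

By symmetry, consider the endpoint $a$. As $\Sigma$ is bounded away from zero on $[a,b]$, we need $\int_a^{p_0}(s-a)/n(s)\,ds<\infty$. If $\pi(a)>0$ or $c(0)>0$, then $n(a)>0$ and this is clear.

Otherwise $v(a)=v'(a)=0$ and $\xi(0)=c'(0)>0$. Then (6) gives $v'(s)\ge\delta(s-a)$ on $(a,b)$, for some $\delta>0$. Since $1/n=\xi'(rv)$ by Claim 1(b),

$$\int_a^{p_0}\frac{s-a}{n(s)}\,ds\ \le\ \frac1\delta\int_a^{p_0}\xi'(rv(s))\,v'(s)\,ds\ =\ \frac{\xi(rv(p_0))-\xi(0)}{r\delta}\ <\ \infty.\qquad∎$$

**Remark.** In the remaining case, $c(0)=c'(0)=0$ and $\pi$ vanishes somewhere. Theorem 2 still shows that the candidate is optimal, but $\tau$ need not be finite. This is consistent with the nonexistence remark in MS, which counts only policies that stop in finite time.
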